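# Gaussian Sample Adaptive MCMC Needs Order d²/log d Points to Mix in Polynomial Time, Whatever the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) keeps $N$ points in $\mathbb R^d$ and proposes a new point from a distribution fitted to them. We determine how large $N$ must be. With the full-covariance Gaussian proposal and $N\ge d+2$, the stationary acceptance rate is at most $17N\exp(-d^2/(8N+32d))$ for **every** target density. When $d\ll N\ll d^2/\log d$, the stationary chain keeps all but a bounded number of its initial points for $\exp((1-\varepsilon)d^2/4N)$ iterations with high probability, again for every target. The constant $1/4$ is sharp: we prove a matching warm-start mixing bound for Gaussian targets. In the same range, no proposal built from the sample mean and covariance, combined with any exact substitution rule, has a better worst-case exponent, even over Gaussian targets with condition number at most 2.

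## 1 Introduction

A Markov chain Monte Carlo method that proposes from a good approximation of its target $\pi$ can produce nearly independent samples. SA-MCMC, introduced by Zhu [1], builds the approximation from its own state. It fits a proposal to $N$ points, draws one more, and discards one of the $N+1$ points so that $\pi^{\otimes N}$ is preserved. In the main experiments of [1], with up to 55 dimensions, the full-covariance version accepts over 90% of its proposals and outperforms Adaptive Metropolis and NUTS.

The theory in [1] does not say how $N$ should grow with $d$. Its convergence rate requires the ratio of proposal to target to be uniformly bounded above and below, which fails for the Gaussian family. One might hope to extend that rate to favorable targets with $N$ proportional to $d$, since that many points estimate a Gaussian covariance well in operator norm.

In this paper, we show that no favorable target exists. With the Gaussian proposal and $N=o(d^2/\log d)$, the mixing time is superpolynomial for every density, without any assumption on its moments, tails or smoothness. For $d\ll N\ll d^2/\log d$ we find the exact exponent of the best case, which Gaussian targets attain. We also show that redesigning the proposal family or the substitution rule cannot improve this exponent uniformly over Gaussian targets.

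## 2 Related work

SA-MCMC builds on Sample Metropolis-Hastings [2]. We know of no earlier bound on its dependence on dimension. Other ensemble samplers move one point locally [3]. Their scaling is studied by Chen [4] and by Albert et al. [5], whose simulations suggest that about ten points per dimension suffice on Gaussian targets. Lower bounds for Metropolized methods, such as those of Lee et al. [6], usually construct a hard target. Our first two theorems apply to all targets.

The closest lower bound is due to Axelrod et al. [7]. For a Gaussian with unknown mean, they show that adding a point to a sample, while keeping the original points and looking like an independent sample, needs order $d/\log d$ points. Theorem 3 follows their idea of a test that knows the distribution and recognizes added points. It differs in treating an unknown covariance, exponentially many proposals, and a selection rule that knows the target, and it gives a sharp exponent.

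Chatterjee and Diaconis [8] show that importance sampling with a fixed proposal typically costs the exponential of a Kullback-Leibler divergence. Here the proposal changes with the points selected. Mourtada [9] shows that Gaussian design is nearly the easiest for least squares, and Theorem 2 is similar in spirit. Computing expected sample determinants by the Cauchy-Binet formula is classical [10]. Our upper bound uses a weak Poincaré comparison in the style of Andrieu et al. [11].

## 3 Limits of Sample Adaptive MCMC

Let $\pi$ be a probability density on $\mathbb R^d$. For a finite collection $A$ of points, let $\mu(A)$ and $\Sigma(A)$ be its mean and covariance, both normalized by $|A|$. Let $\varphi_A$ be the density of $\mathcal N(\mu(A),\Sigma(A))$.

A *substitution sampler* is a Markov chain $S^{(t)}$ on $N$-tuples with invariant law $\pi^{\otimes N}$ and the following transitions. From state $S=S^{(t-1)}$ it draws $y_t\sim q(\cdot\mid\mu(S),\Sigma(S))$. It then either stays at $S$ or overwrites one position with $y_t$, by any randomized rule depending on $S$, $y_t$ and $\pi$. The *Gaussian proposal* is $q=\varphi_S$.

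SA-MCMC sets $\theta_{N+1}=y_t$ and discards $\theta_n$ with probability proportional to
$$\lambda_n=q(\theta_n\mid\mu(S_{-n}),\Sigma(S_{-n}))/\pi(\theta_n),\qquad 1\le n\le N+1,$$
where $S_{-n}$ consists of the other $N$ points. It is reversible [1, Proposition 1].

We measure speed in three ways. The first two refer to the stationary chain.

- The acceptance rate is $\alpha=\mathbb P[S^{(1)}\ne S^{(0)}]$.
- The time $\tau_k$ is the first iteration by which $k$ different positions have been overwritten.
- The warm-start mixing time $t_{\rm mix}$ is the first $t$ at which the law of $S^{(t)}$ is within total variation distance $1/4$ of $\pi^{\otimes N}$, for every exchangeable initial law with density at most 2 relative to $\pi^{\otimes N}$.

Lower bounds on $t_{\rm mix}$ also apply to worst-case mixing. Throughout, set
$$D=\frac{d^2}{4N}.$$

Heuristically, a fitted Gaussian has about $d^2/2$ parameters, and the sampling error in each contributes $1/(2N)$ to its divergence from the target. A fraction of about $e^{-D}$ of the proposals should therefore resemble fresh draws from $\pi$. The sampler can accept other proposals, but a stationary state has room for only a few of them. The proofs must make this work for arbitrary $\pi$, and must rule out a gradual drift of the proposal through the accepted points.

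**Theory** The first result says that no density is close to the Gaussian fitted to a small sample from it. Proposition 1 and Theorem 1 are proved in Appendix 1.

**Proposition 1.** *If $A$ consists of $m\ge d+1$ independent draws from any density $\pi$, then*
$$\mathbb E\Big(\int\sqrt{\pi\varphi_A}\Big)^2\le e^{-d^2/(8m)}.$$

**Theorem 1.** *Let $N\ge d+2$. For every target and every reversible substitution sampler with the Gaussian proposal,*
$$\alpha\le 17N\exp\Big(-\frac{d^2}{8N+32d}\Big).$$

The sharp results concern sequences $N=N(d)$ with
$$d\to\infty,\qquad N/d\to\infty,\qquad N\log d/d^2\to0. \tag{R}$$
In this regime $\log N\ll D\ll d$.

**Theorem 2.** *Assume (R) and fix $\varepsilon\in(0,1)$. There are an integer $k$ and $c>0$, depending only on $\varepsilon$, such that for all large $d$, every target, and every reversible substitution sampler with the Gaussian proposal,*
$$\mathbb P\big[\tau_k\le e^{(1-\varepsilon)D}\big]\le e^{-cD}. \tag{1}$$

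The proof is in Appendix 2. Next we allow any proposal family, including Student-t, scale-mixture, diagonal and shrinkage proposals. A family could be tailored to one target, so the bound is now for the worst case. Reversibility is not needed. The proof is in Appendix 3.

**Theorem 3.** *Let $q(\cdot\mid\mu,\Sigma)$ be any Markov kernel, possibly depending on $d$ and $N$.*

*(a) For $d\ge1$ and $N\ge2$, there is a centered Gaussian target with condition number at most 2 on which every substitution sampler with proposal $q$ has*
$$\alpha\le 12N\exp(-c_0\min\{N,d^2/N\}),$$
*where $c_0>0$ is an absolute constant.*

*(b) Assume (R) and fix $\varepsilon\in(0,1)$. For all large $d$, there is a centered Gaussian target with condition number $1+o(1)$ on which every substitution sampler with proposal $q$ satisfies (1), with $k$ and $c>0$ depending only on $\varepsilon$.*

Our last theorem, proved in Appendix 4, shows that the exponent $D$ in Theorems 2 and 3(b) cannot be increased.

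**Theorem 4.** *There are absolute constants $C,d_0$ such that, for $d\ge d_0$ and $4d\le N\le e^d$, SA-MCMC with the Gaussian proposal and any Gaussian target satisfies*
$$t_{\rm mix}\le 8(N+1)\exp\Big(D+C\frac{Dd}{N}+C\sqrt{D\log N}\Big).$$

## 4 Consequences

**Mixing time** Let $t^*(d,N)$ be the infimum of $t_{\rm mix}$ over all target densities, for SA-MCMC with the Gaussian proposal. Appendix 5 derives the following.

**Corollary 1.** *As $d\to\infty$:*

1. *Under (R), $\log t^*(d,N)=(1+o(1))\,d^2/(4N)$, and Gaussian targets attain this exponent.*
2. *For $d+2\le N\le d^{O(1)}$, $t^*(d,N)$ is polynomially bounded in $d$ if and only if $N=\Omega(d^2/\log d)$.*
3. *The infimum of $t^*(d,N)$ over $N\ge d+2$ is $\Omega(d^2/\log d)$ and $O(d^2\log d)$.*

**Effective sample size** Suppose that (1) holds and $|h|\le1$. Average $h$ over all $N$ points and over $e^{(1-\varepsilon)D}$ stationary iterations. Except with probability $e^{-cD}$, the result is within $2k/N$ of the average over the initial state. Its variance is therefore $(\operatorname{Var}_\pi h+o(1))/N$. To first order, the whole run is worth only its initial $N$ points.

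**The reported experiments** The full-covariance runs in Tables 1 and 2 of [1] all have $D<1$, so our bounds are consistent with their success.

| Dataset | $d$ | $N$ | $D$ |
|---|---|---|---|
| Census income | 7 | 150 | 0.08 |
| MNIST | 11 | 150 | 0.20 |
| MiniBooNE | 51 | 1000 | 0.65 |
| Cover type | 55 | 1000 | 0.76 |

These runs use about 14 to 21 points per dimension. With $N=20d$ and $d=10^4$, Theorem 1 gives $\alpha<10^{-16}$ for every target.

## 5 Discussion

The obstruction comes from summarizing the state by its mean and covariance. By Theorem 3(a) and Lemma 4 below, every substitution sampler has superpolynomial mixing time on some well-conditioned Gaussian when $\log d\ll N\ll d^2/\log d$. Some lower restriction on $N$ is necessary, because $N=1$ includes random-walk Metropolis. Samplers that center the proposal at an individual point [3, 4] are outside our model.

Three questions remain. We do not identify the exact exponent when $N$ is proportional to $d$. For non-Gaussian proposal families we give a hard target, but do not show that every target is hard. Finally, Theorem 4 does not bound the burn-in from a cold start.

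## Appendix 1: Proof of the acceptance bound

Here and below we use the standard tail bounds
$$\mathbb P[\chi^2_n\le n-t]\le e^{-t^2/(4n)},\qquad \mathbb P[\chi_n^2\ge n+t]\le e^{-t^2/(8n)}\qquad(0\le t\le n). \tag{2}$$

*Proof of Proposition 1.* Let $A'$ be an independent copy of $A$. Cauchy-Schwarz in $L^2(\mathbb R^{2d})$ gives
$$\mathbb E\langle\sqrt\pi,\sqrt{\varphi_A}\rangle^2=\big\langle\sqrt\pi\otimes\sqrt\pi,\ \mathbb E[\sqrt{\varphi_A}\otimes\sqrt{\varphi_A}]\big\rangle\le\big(\mathbb E\langle\sqrt{\varphi_A},\sqrt{\varphi_{A'}}\rangle^2\big)^{1/2}.$$
Put $\bar\Sigma=(\Sigma(A)+\Sigma(A'))/2$ and $\delta=\mu(A)-\mu(A')$, so that $\Sigma(A\cup A')=\bar\Sigma+\delta\delta^T/4$. A Gaussian integral and $e^{-x}\le(1+x)^{-1}$ give
$$\langle\sqrt{\varphi_A},\sqrt{\varphi_{A'}}\rangle^2=\frac{\sqrt{\det\Sigma(A)\det\Sigma(A')}}{\det\bar\Sigma}\,e^{-\delta^T\bar\Sigma^{-1}\delta/4}\le\frac{\det\Sigma(A)+\det\Sigma(A')}{2\det\Sigma(A\cup A')}.$$

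The matrix $\sum_{\theta\in A}(1,\theta)(1,\theta)^T$ has determinant $|A|^{d+1}\det\Sigma(A)$. By Cauchy-Binet, this is a sum of squared determinants over the $(d+1)$-subsets of $A$. Given the unordered union $A\cup A'$, a fixed such subset lies in $A$ with probability $\prod_{j=0}^d\frac{m-j}{2m-j}$. Hence
$$\mathbb E\frac{\det\Sigma(A)}{\det\Sigma(A\cup A')}=2^{d+1}\prod_{j=0}^d\frac{m-j}{2m-j}=\prod_{j=0}^d\Big(1-\frac{j}{2m-j}\Big)\le e^{-d^2/(4m)}.$$
Combining the three displays proves the claim. $\square$

*Proof of Theorem 1.* Let $u=d^2/(8N+32d)$. Then $u\le d/40$ and $(1+2u)/N\le1/2$.

Fix a position, and let $A$ be the other $N-1$ points. Let $w_A(x,y)$ be the stationary density, given $A$, of a move that replaces $x$ by $y$ in this position. It satisfies $w_A(x,y)\le\pi(x)\varphi_{A\cup\{x\}}(y)$, and it is symmetric in $x,y$ by reversibility.

Choose affine coordinates in which $\varphi_A$ is standard normal. Put $\beta=1-1/N$ and $s=|x|^2/N$. Then $A\cup\{x\}$ has mean $x/N$ and covariance $\beta(I+xx^T/N)$. Define $g$ and $z$ by
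$$y=\frac xN+\sqrt\beta\,\Big(I+\frac{xx^T}N\Big)^{1/2}g,\qquad z=\frac{g^Tx}{|x|}.$$
When $y\sim\varphi_{A\cup\{x\}}$, the vector $g$ is standard normal. Convexity of $|\cdot|^2$, with weights $1/N$ and $\beta$, gives
$$|y|^2\le|g|^2+s(1+z^2). \tag{3}$$
Since $-d\log\beta\le1$, it follows that
$$\log\frac{\varphi_{A\cup\{x\}}(y)}{\varphi_A(y)}\le\frac{1+s(1+z^2)}2. \tag{4}$$

Call $(x,y)$ *typical* if $|g|^2\le2d$ and $z^2\le2u$. Atypical pairs have $w_A$-mass at most $e^{-d/8}+e^{-u}\le2e^{-u}$. By symmetry, so do pairs whose reversal is atypical.

Suppose that both $(x,y)$ and $(y,x)$ are typical. Then (3) gives $|y|^2\le2d+|x|^2/2$ and $|x|^2\le2d+|y|^2/2$, so $|x|^2,|y|^2\le4d$. Applying (4) in both directions, with $K=e^{5/2+4ud/N}$,
$$w_A(x,y)\le K\min\{\pi(x)\varphi_A(y),\ \pi(y)\varphi_A(x)\}\le K\sqrt{\pi(x)\varphi_A(x)}\sqrt{\pi(y)\varphi_A(y)}.$$
By Proposition 1, this position changes with probability at most
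$$4e^{-u}+Ke^{-d^2/(8N)}=(4+e^{5/2})e^{-u}\le17e^{-u}.$$
Summing over the $N$ positions completes the proof. $\square$

## Appendix 2: Proof of freezing for every target

Suppose that each collection $A$ of $N-k$ points is measurably assigned a set $G_A\subseteq\mathbb R^d$. Fix a horizon $T$. We say that an *escape* occurs if $\tau_k\le T$ and one of the $k$ new points in $S^{(\tau_k)}$ lies outside $G_A$, where $A$ consists of the untouched initial points.

**Lemma 1.** *If $\mathbb E\,\pi(G_A)\le p^2$ for $A\sim\pi^{\otimes(N-k)}$, then every stationary substitution sampler satisfies*
$$\mathbb P[\tau_k\le T]\le\mathbb P[\text{escape}]+N^k(p+Tp^k).$$

*Proof.* By Markov's inequality, except with probability $N^kp$, every $(N-k)$-subset $A$ of $S^{(0)}$ has $\pi(G_A)\le p$. Suppose this holds and $\tau_k\le T$ without an escape. Then for some $1\le t\le T$, the state $S^{(t)}$ splits into a set $A$ with $\pi(G_A)\le p$ and $k$ points of $G_A$. Since $S^{(t)}\sim\pi^{\otimes N}$, each time and each split has probability at most $p^k$. $\square$

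The next lemma supplies the sharp constant.

**Lemma 2.** *Assume (R) and fix $\varepsilon\in(0,1)$. There is $c>0$, depending only on $\varepsilon$, such that for all large $d$, every density $\pi$, and every $m\in[N/2,N]$, independent $A\sim\pi^{\otimes m}$ and $\theta\sim\pi$ satisfy*
$$\mathbb P\big[\varphi_A(\theta)\ge e^{-(1-\varepsilon)D}\pi(\theta)\big]\le e^{-2cD}.$$

*Proof.* Let $L=\lceil16/\varepsilon\rceil$, $\eta=L^{-3}$ and $M=Lm$. Take independent copies $A_1,\dots,A_L$ of $A$. We will bound the affine invariant quantity
$$J=\int\prod_{l=1}^L\varphi_{A_l}^{1/L}.$$

Condition on the unordered pool of $M$ points, so that the $A_l$ form a uniformly random equal partition. Choose coordinates in which the pool has mean zero and covariance $I$. Let $v_1,\dots,v_M$ be its points divided by $\sqrt M$, so that $\sum_iv_iv_i^T=I$. Define
$$W_l=L\sum_{i\in A_l}v_iv_i^T=\Sigma(A_l)+\mu(A_l)\mu(A_l)^T,\qquad\Delta_l=W_l-I.$$
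Then $0\preceq W_l\preceq LI$ and $\sum_l\Delta_l=0$.

For a symmetric matrix $\Delta$, define the convex function
$$\Phi(\Delta)=\max_{B=B^T,\ \|B\|_{\rm op}\le\eta}\big(2\operatorname{tr}B\Delta-\|B\|_F^2\big)=\operatorname{tr}\psi(\Delta),$$
where $\psi(x)=x^2$ for $|x|\le\eta$ and $\psi(x)=2\eta|x|-\eta^2$ otherwise. The maximizer $B$ clips the eigenvalues of $\Delta$ to $[-\eta,\eta]$. It satisfies $\nabla\Phi(\Delta)=2B$ and $\|B\|_F^2\le\Phi(\Delta)$.

**Step 1: each $\Phi(\Delta_l)$ is large.** Let $\xi_i$ be independent, equal to $L-1$ with probability $1/L$ and to $-1$ otherwise. They have mean zero and variance $L-1$. Put $\Delta(\xi)=\sum_i\xi_iv_iv_i^T$. Given that exactly $m$ of the $\xi_i$ are positive, $\Delta(\xi)$ has the law of $\Delta_l$. This event has probability at least $1/(M+1)$, because $m$ is the binomial mode.

The numbers $h_i=|v_i|^2$ lie in $[0,1]$ and have mean $\bar h=d/M\to0$. Set
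$$\rho=\sqrt{2\bar h},\qquad g_i=\min(h_i,\rho),\qquad Z_i=\min(1,\rho/h_i)\,v_iv_i^T.$$
In both cases $g_i=h_i$ and $g_i=\rho$, we have $g_i^2\ge2\bar hh_i-\bar h^2$. Thus $\sum_ig_i^2\ge d^2/M$.

Let $\Delta'=\sum_i\xi_iZ_i$. By Jensen's inequality, shrinking an independent centered summand cannot increase the expectation of a convex function. Hence $\mathbb E\Phi(\Delta(\xi))\ge\mathbb E\Phi(\Delta')$.

We have $\mathbb E\operatorname{tr}\Delta'^2=(L-1)\sum_ig_i^2$. In the fourth moment only paired indices contribute. Since $0\le\operatorname{tr}(Z_iZ_jZ_iZ_j)\le\operatorname{tr}(Z_i^2Z_j^2)$ and $\sum_iZ_i^2\preceq\rho I$,
$$\mathbb E\operatorname{tr}\Delta'^4\le3L^4\operatorname{tr}\Big[\Big(\sum_iZ_i^2\Big)^2\Big]\le3L^4\rho\sum_ig_i^2.$$
Now $\psi(x)\ge x^2-x^4/\eta^2$ and $\rho\to0$. For large $d$, therefore,
$$\mathbb E\Phi(\Delta(\xi))\ge(L-2)d^2/M\ge4(1-2/L)D.$$

The function $F(\xi)=\Phi(\Delta(\xi))^{1/2}$ has convex sublevel sets. It is 1-Lipschitz, because $\partial_iF=v_i^TBv_i/F$ where $F>0$, and
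$$\sum_i(v_i^TBv_i)^2\le\sum_i|Bv_i|^2=\|B\|_F^2\le F^2.$$
Talagrand's inequality [13, Section 7.5] states that such a function of independent variables, each in an interval of length $L$, satisfies $\mathbb P[|F-\operatorname{med}F|>t]\le4e^{-t^2/(4L^2)}$. Integrating this tail gives $\operatorname{med}F\ge(\mathbb EF^2)^{1/2}-4L$. Since $\sqrt{1-2/L}-\sqrt{1-3/L}\ge1/(2L)$, for large $d$ we obtain
$$\mathbb P\big[\Phi(\Delta_l)<4(1-3/L)D\big]\le4(M+1)e^{-(\sqrt D/L-4L)^2/(4L^2)}\le e^{-D/(5L^4)}. \tag{5}$$
All these estimates are uniform in the pool.

**Step 2: a deterministic bound on $J$.** A bar denotes an average over $l$, and $\bar\Phi$ is the average of $\Phi(\Delta_l)$. Let $B_l$ be the maximizer for $\Delta_l$, and put
$$C_l=B_l-\bar B,\qquad X_l=\Sigma(A_l)^{1/2}C_l\,\Sigma(A_l)^{1/2}.$$
Then $\sum_lC_l=0$, $\|C_l\|_{\rm op}\le2\eta$ and $\|X_l\|_{\rm op}\le2/L^2$.

Completing the square shows that setting all the means to zero can only increase $J$. After doing so, multiply the $l$th density by $e^{-x^TC_lx/2}$, which leaves the product unchanged. Hölder's inequality gives
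$$J\le\prod_l\det(I+X_l)^{-1/(2L)}. \tag{6}$$

Because $\bar C=\bar\Delta=0$ and $|\mu(A_l)|^2\le L$,
$$\overline{\operatorname{tr}X}\ge\overline{\operatorname{tr}B\Delta}-2/L^2.$$
Because $0\preceq\Sigma(A_l)\preceq W_l$,
$$\operatorname{tr}X_l^2\le\operatorname{tr}(C_lW_lC_lW_l)\le\|C_lW_l\|_F^2\le\big(\|C_l\|_F+2\eta\|\Delta_l\|_F\big)^2.$$
For $|x|\le L$ we have $x^2\le L^4\psi(x)$, so $\|\Delta_l\|_F^2\le L^4\Phi(\Delta_l)$. Let $b=\overline{\|B\|_F^2}$, so that $\overline{\|C\|_F^2}\le b\le\bar\Phi$. As $L\ge16$,
$$(1+4/L^2)\,\overline{\operatorname{tr}X^2}\le(1+4/L^2)\big(\sqrt b+2\sqrt{\bar\Phi}/L\big)^2\le b+5\bar\Phi/L.$$

Now use $\log(1+x)\ge x-(\frac12+|x|)x^2$ for $|x|\le\frac12$, together with $2\,\overline{\operatorname{tr}B\Delta}-b=\bar\Phi$. This yields
$$\overline{\log\det(I+X)}\ge\tfrac12(1-5/L)\bar\Phi-2/L^2.$$
If none of the $L$ events in (5) occurs, (6) therefore gives
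$$J\le e^{1-(1-8/L)D}\le e^{1-(1-\varepsilon/2)D}.$$

**Step 3: conclusion.** Let $a=e^{-(1-\varepsilon)D}$, and let $P$ be the probability in the lemma. By independence given $\theta$ and Jensen's inequality,
$$P^L\le\mathbb P[\varphi_{A_l}(\theta)\ge a\pi(\theta)\text{ for all }l].$$
On this event, $\pi(\theta)\le a^{-1}\prod_l\varphi_{A_l}(\theta)^{1/L}$. Its conditional probability given the $A_l$ is thus at most $J/a$. Hence
$$P^L\le Le^{-D/(5L^4)}+e^{1-\varepsilon D/2},$$
which proves the lemma. $\square$

*Proof of Theorem 2.* Let $T=e^{(1-\varepsilon)D}$ and
$$G_A=\{y:\varphi_A(y)\ge e^{-(1-\varepsilon/3)D}\pi(y)\}.$$
Take $c$ from Lemma 2 with $\varepsilon/3$ in place of $\varepsilon$, and let $k=\lceil2/c\rceil$. Lemma 1 gives
$$\mathbb P[\tau_k\le T]\le\mathbb P[\text{escape}]+N^k(e^{-cD}+e^{-D}). \tag{7}$$
It remains to bound the probability of an escape.

**The proposal barely changes before $\tau_k$.** Consider an iteration $S\to S'$ that inserts $y$ and removes $x$. Call it *irregular* if
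$$|\Sigma(S)^{-1/2}(y-\mu(S))|>2\sqrt d\quad\text{or}\quad|\Sigma(S')^{-1/2}(x-\mu(S'))|>2\sqrt d.$$
The first event has probability at most $e^{-d/8}$ by (2). So does the second, by reversibility. Suppose that no iteration up to $T$ is irregular and that $\tau_k\le T$.

Choose coordinates with $\mu(S^{(0)})=0$ and $\Sigma(S^{(0)})=I$. If $U$ is obtained from $S^{(0)}$ by deleting at most $k$ points and adding at most $k$ points, all of norm at most $3\sqrt d$, then
$$|\mu(U)|+\|\Sigma(U)-I\|_F=O(kd/N)=o(1). \tag{8}$$

We claim that every point inserted or removed up to time $\tau_k$ has norm at most $3\sqrt d$. By induction, (8) holds for the state $S$ before the iteration, so $|y|\le(2+o(1))\sqrt d$. Moreover,
$$\Sigma(S')\preceq\frac1N\Big(\sum_{\theta\in S}\theta\theta^T+yy^T\Big)\preceq(1+o(1))I.$$
Thus $x-\mu(S')=(1+1/N)x-\mu(S)-y/N$ has norm at most $(2+o(1))\sqrt d$. This gives $|x|\le3\sqrt d$ and proves the claim. The error terms do not depend on the iteration.

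Consequently, (8) holds for every state up to $\tau_k$ and for the untouched set $A$. Let $r=3/\varepsilon$, and call $S$ *close to* $A$ if $\int\varphi_S^r\varphi_A^{1-r}\le2$. In coordinates where $\varphi_A$ is standard and $\varphi_S=\mathcal N(\delta,I+E)$, with $E$ small, this integral equals
$$\det(I+E)^{-\frac{r-1}2}\det(I-(r-1)E)^{-\frac12}\exp\Big(\tfrac{r(r-1)}2\,\delta^T(I-(r-1)E)^{-1}\delta\Big).$$
The terms linear in $E$ cancel in its logarithm, which is therefore $O_r(\|E\|_F^2+|\delta|^2)=o(1)$. So every state up to $\tau_k$ is close to $A$.

**Close states rarely propose outside $G_A$.** By the definition of $G_A$, we have $\varphi_A(G_A^c)\le e^{-(1-\varepsilon/3)D}$. If $S$ is close to $A$, Hölder's inequality gives
$$\varphi_S(G_A^c)\le2\varphi_A(G_A^c)^{1-1/r}\le2e^{-(1-2\varepsilon/3)D}.$$
For each fixed $(N-k)$-subset $A$ of $S^{(0)}$, closeness of $S^{(t-1)}$ to $A$ is determined before $y_t$ is drawn. A union bound over $A$ and $t$ yields
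$$\mathbb P[\text{escape}]\le2Te^{-d/8}+2N^ke^{-\varepsilon D/3}.$$
Together with (7) and $\log N\ll D\ll d$, this proves (1) after decreasing $c$. $\square$

## Appendix 3: Proof of freezing for every proposal family

We use two standard Wishart facts [14, Section 3.2]. If $U\sim\mathcal W_d(n,\Psi)$ with $n\ge d$, and $z\neq0$ is fixed, then
$$\frac{z^TUz}{z^T\Psi z}\sim\chi^2_n,\qquad\frac{z^T\Psi^{-1}z}{z^TU^{-1}z}\sim\chi^2_{n-d+1}. \tag{9}$$

Fix $\varepsilon\in(0,1]$ and integers $1\le k<N$ and $\nu\ge8kd$. Put $m=N+\nu$. Draw a precision matrix $\Omega\sim\mathcal W_d(\nu,I/\nu)$ and let $\pi=\mathcal N(0,\Omega^{-1})$. Then draw $S\sim\pi^{\otimes N}$ and $y\sim q(\cdot\mid\mu(S),\Sigma(S))$. Define
$$V_A=\nu I+\sum_{\theta\in A}\theta\theta^T,\qquad G_A=\big\{x:\ x^T\Omega x\ge(m-d+\varepsilon d/8)\,x^TV_A^{-1}x\big\}.$$

**Lemma 3.** *Averaging also over $\Omega$, for $A\sim\pi^{\otimes(N-k)}$ we have*
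$$\mathbb E\,\pi(G_A)\le e^{-\varepsilon^2d^2/(512m)}. \tag{10}$$
*Moreover,*
$$\mathbb P[y\notin G_A\text{ for some }(N-k)\text{-subset }A\text{ of }S]\le e^{-(1-\varepsilon/4)^2d^2/(4m)}+4Ne^{-\varepsilon dN/(256km)}. \tag{11}$$

*Proof.* The points $\Omega^{1/2}\theta_n$ are independent standard normals, independent of $\Omega$. Hence $\Omega^{1/2}V_A\Omega^{1/2}\sim\mathcal W_d(m-k,I)$. For a fresh draw $x\sim\pi$, (9) gives
$$\frac{x^T\Omega x}{x^TV_A^{-1}x}\sim\chi^2_{m-k-d+1}.$$
Now (2) implies (10).

For (11), we may assume $y\ne0$, because $0\in G_A$. We exclude three events.

*First*, the conditional law of $\Omega$ given $(S,y)$ is its posterior given $S$, namely $\mathcal W_d(m,V_S^{-1})$. Whatever $q$ is, (9) shows that $R=y^T\Omega y/y^TV_S^{-1}y$ has law $\chi^2_m$. Thus $R\ge m-d+\varepsilon d/4$, except with probability at most the first term of (11).

*Second*, for each $n$,
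$$\theta_n^TV_S^{-1}\theta_n\le\theta_n^TV_{S\setminus\{\theta_n\}}^{-1}\theta_n,$$
and the right side has the law of $\chi^2_d/\chi^2_{m-d}$. By (2), all $N$ of these quantities are at most $4d/m\le1/(2k)$, except with probability $2Ne^{-d/8}$.

*Third*, let $w=V_S^{-1}y/(y^TV_S^{-1}y)^{1/2}$. Since $w^TV_Sw=1$, the vector $(w^T\theta_n)_{n\le N}$ has norm at most 1. Multiply the $N\times d$ data matrix on the left by an orthogonal matrix fixing the all-ones vector. This preserves its law, as well as $\mu(S)$, $\Sigma(S)$ and $V_S$. It therefore preserves the joint law of $(S,y)$.

It follows that $(w^T\theta_n)_n$ is a constant vector with entries of size at most $N^{-1/2}$, plus a vector of norm at most 1 whose direction is uniform in the orthogonal complement. Let $s=\varepsilon d/(16km)$. If $s\ge4/N$, the spherical cap bound gives
$$\mathbb P[(w^T\theta_n)^2>s]\le2e^{-(N-1)s/8}\le2e^{-Ns/16}.$$
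If $s<4/N$, the last bound exceeds 1 and holds trivially. We exclude these events for all $n$. The second and third exclusions together cost at most the second term of (11).

Outside the excluded events, fix $A$ and let $Z$ be the $d\times k$ matrix of the omitted points. Then $Z^TV_S^{-1}Z\preceq I/2$. The Woodbury identity for $V_A=V_S-ZZ^T$ gives
$$\frac{y^TV_A^{-1}y}{y^TV_S^{-1}y}=1+w^TZ(I-Z^TV_S^{-1}Z)^{-1}Z^Tw\le1+2ks=1+\frac{\varepsilon d}{8m}.$$
Therefore
$$\frac{y^T\Omega y}{y^TV_A^{-1}y}\ge\frac{m-d+\varepsilon d/4}{1+\varepsilon d/(8m)}\ge m-d+\frac{\varepsilon d}8,$$
so $y\in G_A$. $\square$

*Proof of Theorem 3.* The singular values of a standard Gaussian $\nu\times d$ matrix lie within $\sqrt d+3$ of $\sqrt\nu$ with probability at least $1-2e^{-9/2}>3/4$ [15]. On this event, the condition number of $\Omega$ is at most 2 if $\nu=576d$, and is $1+o(1)$ if $\nu/d\to\infty$.

(a) Take $k=\varepsilon=1$ and $\nu=576d$. If the chain moves, then either the event in (11) occurs, or some point of $S^{(1)}$ lies in the set $G_A$ of the other $N-1$ points. By stationarity, the latter event has probability at most $N\,\mathbb E[\pi(G_A)\mid\Omega]$.

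This bounds $\alpha$ by a function of $\Omega$ that does not depend on the substitution rule. By Lemma 3, its mean is at most
$$6Ne^{-d\min(d,N)/(512m)}\le6Ne^{-c_0\min\{N,d^2/N\}},$$
because $m\le577\max(d,N)$. By Markov's inequality, some $\Omega$ with condition number at most 2 gives at most twice this value.

(b) Take $\nu=\lceil\sqrt{dN}\rceil$, $c=\varepsilon^2/1024$ and $k=\lceil2/c\rceil$. Under (R), $\nu/d\to\infty$ and $m/N\to1$. For large $d$, the bound (10) is at most $e^{-2cD}/4$, and the bound (11) is at most $e^{-(1-\varepsilon/2)D}$.

By Markov's inequality, we can fix $\Omega$ with condition number $1+o(1)$ for which the two conditional probabilities are at most $e^{-2cD}$ and $4e^{-(1-\varepsilon/2)D}$. For any stationary sampler, each pair $(S^{(t-1)},y_t)$ has the law of $(S,y)$ given $\Omega$. The untouched set at time $\tau_k$ is contained in every earlier state. With $T=e^{(1-\varepsilon)D}$, a union bound therefore gives $\mathbb P[\text{escape}]\le4e^{-\varepsilon D/2}$. Lemma 1 yields (1) after decreasing $c$. $\square$

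## Appendix 4: Proof of the matching upper bound

*Proof of Theorem 4.* By affine invariance, take $\pi=\mathcal N(0,I)$. In this proof, $\theta_1,\dots,\theta_{N+1}$ are independent draws from $\pi$, and $\lambda_n=\varphi_{S_{-n}}(\theta_n)/\pi(\theta_n)$.

**The weights are rarely small.** Write $\theta=\theta_{N+1}$. Let $\mu,\Sigma$ be the moments of the other points, and put $v=\theta-\mu$. The matrix $N\Sigma\sim\mathcal W_d(N-1,I)$ is independent of $(\theta,\mu)$. By (9),
$$-2\log\lambda_{N+1}=\log\det\Sigma+|v|^2(N/Q-1)+|\mu|^2-2\theta^T\mu,\qquad Q\sim\chi^2_{N-d}.$$

Let $u=\log(40(N+1)^2)$, which is $O(d)$. We use the following bound from [12]. For $a_i\ge0$ and independent standard normals $z_i$,
$$\mathbb P\Big[\sum_ia_i(z_i^2-1)\ge2\|a\|_2\sqrt u+2\|a\|_\infty u\Big]\le e^{-u}.$$
Bartlett's decomposition gives $\det(N\Sigma)=\prod_{j=1}^dQ_j$ with independent $Q_j\sim\chi^2_{N-j}$. Hence, except with probability $e^{-u}$,
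$$\log\det\Sigma\le\sum_{j=1}^d\log\Big(1-\frac jN\Big)+\sum_{j=1}^d\Big(\frac{Q_j}{N-j}-1\Big)\le-2D+O(\sqrt{Du}).$$

Put $w=d/N+2\sqrt{u/N}$, which is at most $1/2$ for large $d_0$. Each of the following four bounds also fails with probability at most $e^{-u}$:
$$Q\ge N(1-w),\qquad|v|^2\le d+O(\sqrt{du}),\qquad|\mu|^2=O(d/N),\qquad-\theta^T\mu\le|\mu|\sqrt{2u}.$$
When they hold, $|\mu|^2-2\theta^T\mu\le O(\sqrt{Du})$, and
$$|v|^2(N/Q-1)\le\big(d+O(\sqrt{du})\big)(w+2w^2)=4D+O(Dd/N+\sqrt{Du}).$$

Set $a=\exp(-D-CDd/N-C\sqrt{D\log N})$ with $C$ large. We have shown that $\mathbb P[\lambda_{N+1}<a]\le5e^{-u}$. By exchangeability,
$$\mathbb P[\min_n\lambda_n<a]\le\frac1{8(N+1)}. \tag{12}$$

**Decay of the variance.** Let $P$ be the transition operator on symmetric functions in $L^2(\pi^{\otimes N})$, and write $f_n=f(S_{-n})$. The proposal has density $\lambda_{N+1}$ relative to $\pi$. Symmetrizing over the $N+1$ points gives
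$$\langle f,Pf\rangle=\frac1{N+1}\mathbb E\frac{(\sum_n\lambda_nf_n)^2}{\sum_n\lambda_n},\qquad\langle f,f\rangle=\frac1{N+1}\mathbb E\sum_n\lambda_nf_n^2.$$
Thus $0\preceq P\preceq I$, so $P^2\preceq P$, and
$$\operatorname{Var}f-\operatorname{Var}Pf\ge\langle f,(I-P)f\rangle=\frac1{N+1}\mathbb E\min_{b\in\mathbb R}\sum_n\lambda_n(f_n-b)^2.$$

Suppose $0\le f\le2$, and let $H=\min_b\sum_n(f_n-b)^2$. Then $H\le N+1$. The Efron-Stein inequality gives $\mathbb EH=\frac N2\mathbb E(f_1-f_2)^2\ge\operatorname{Var}f$. Restricting to the event $\min_n\lambda_n\ge a$ and using (12), we obtain
$$\operatorname{Var}f-\operatorname{Var}Pf\ge\frac a{N+1}\Big(\operatorname{Var}f-\frac18\Big).$$

By reversibility, the relative density at time $t$ is $P^tf$, where $f$ is the initial relative density. It stays in $[0,2]$, and its initial variance is at most 1. While the variance exceeds $1/4$, each iteration reduces it by at least $a/(8(N+1))$. It is therefore at most $1/4$ within $\lceil6(N+1)/a\rceil\le8(N+1)/a$ iterations. The total variation distance is at most half the square root of this variance. $\square$

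## Appendix 5: Proof of the mixing time bounds

**Lemma 4.** *Every substitution sampler has $t_{\rm mix}\ge1/(16\alpha)$. If $k\le\sqrt N/30$ and $\mathbb P[\tau_k\le T]<1/16$, then $t_{\rm mix}>T$. If the sampler is reversible, then $t_{\rm mix}\ge N/14400$.*

*Proof.* Let $F$ be the distribution function of the first coordinate under $\pi$, and set
$$Z_t=N^{-1/2}\sum_{n=1}^N\big(F(\theta_n^{(t)}[1])-\tfrac12\big).$$
At stationarity, $Z_t$ is a normalized sum of independent uniform variables. It is symmetric and log-concave with variance $1/12$, so its density is at most $\sqrt{12}$. Hence $\mathbb P[Z_t\le-1/30]\ge3/8$.

Conditioning on $Z_0>0$ gives an exchangeable initial law with relative density at most 2. At $t=t_{\rm mix}$, the stationary chain therefore satisfies
$$\mathbb P[|Z_t-Z_0|>1/30]\ge\tfrac12\big(\tfrac38-\tfrac14\big)=\tfrac1{16}.$$
This event requires a move, so $t\alpha\ge1/16$. It also requires $\tau_k\le t$, because each position contributes at most $N^{-1/2}$ to $|Z_t-Z_0|$.

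For a reversible chain, the spectral theorem and the inequality $1-x^t\le t(1-x)$ on $[-1,1]$ give
$$\frac1{14400}\le\mathbb E(Z_t-Z_0)^2\le t\,\mathbb E(Z_1-Z_0)^2\le\frac tN.\qquad\square$$

*Proof of Corollary 1.* Part 1 follows from Theorem 2, Lemma 4 and Theorem 4, since $\log N=o(D)$ under (R).

Theorem 1 and Lemma 4 give
$$t^*(d,N)\ge\max\Big\{\frac{e^{d^2/(40N)}}{272N},\ \frac N{14400}\Big\}.$$
The first term is superpolynomial along any subsequence with $N=o(d^2/\log d)$. If instead $N=\Omega(d^2/\log d)$ and $N\le d^{O(1)}$, then $D=O(\log d)$ and the bound in Theorem 4 is polynomial. This proves part 2.

For the lower bound in part 3, use the first term when $N\le d^2/(200\log d)$ and the second term otherwise. For the upper bound, take $N=\lceil d^2\log d\rceil$ in Theorem 4. $\square$
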